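# Bounded trade-offs and stability in linear matroid intersection problems with any number of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider vector linear 0-1 problems whose feasible solutions are the common bases of two matroids given by rational matrices. Examples are the assignment, spanning tree, arborescence and 0-1 flow problems. The number $k$ of criteria is part of the input. For every fixed $\varepsilon>0$ we give a randomized quasi-polynomial algorithm that lists feasible solutions reproducing the criterion vector of every feasible solution, up to $\varepsilon$ times its weighted distance from a prescribed 0-1 point. Two results follow. First, if the trade-off bounds lie between 1 and a constant and the criterion coefficients have one sign, the problem transformed by these bounds has a randomized quasi-polynomial approximation scheme. It returns $k^{O(\log k)}$ solutions, and $k^{\Omega(\log k)}$ may be needed. Second, with coefficients scaled to $[-1,1]$, the stability radius of a solution can be estimated to any fixed additive accuracy in randomized quasi-polynomial time. Hence efficiency can be decided exactly in problems whose stability radius is at least a positive constant. Under the randomized Exponential Time Hypothesis, polynomial time does not suffice for either of the last two tasks.

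**Keywords:** multiple objective optimization, bounds on trade-offs, stability radius, matroid intersection, approximation scheme

## 1 Introduction

Podkopaev [19] expressed upper bounds on trade-off coefficients by a linear transformation of the criterion space. In [20] he found a formula for the stability radius of the transformed 0-1 problem. The formula holds for any number of criteria, but each of its terms is a maximum over exponentially many solutions. This raises the question of what bounded trade-offs and stability give to someone who has to solve the problem.

The known algorithms leave this question open when the number $k$ of criteria is large. The method of Papadimitriou and Yannakakis [18], combined with the exact algorithm of Camerini, Galbiati and Maffioli [7], approximates the efficient set of a linear matroid intersection problem in time exponential in $k$. Randomized rounding handles many criteria on the bases of one matroid [9]. For matchings and for two matroids, however, it loses some elements, so the result need not be feasible [3], [10]. For bipartite perfect matchings with arbitrary nonnegative criteria, Bamas, Li and Rohwedder [4] obtain a polylogarithmic factor in quasi-polynomial time. The stability radius of an optimal solution of a tractable scalar problem is computable in polynomial time [8]. In the vector case there are formulas [13] and an algorithm based on inverse optimization [22].

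In this paper we show that, for linear matroid intersection, the dependence on $k$ can be made quasi-polynomial. Theorem 1 approximates all attainable criterion vectors by exactly feasible solutions. The coefficients may have any signs, and the error is proportional to the distance from a reference point, however small that distance is. Taking the origin as the reference point gives an approximation scheme under bounded trade-offs (Theorem 2). Taking a feasible solution gives the terms of the formula of [20] (Theorem 3). It follows that sufficiently stable problems are easier than general ones, in the spirit of Bilu and Linial [6]. Propositions 1 and 2 give quasi-polynomial lower bounds, the second one conditional.

Several tools are borrowed. Cutting a piece out of an edge of the matroid intersection polytope comes from [5]. The alternative between a short improving cycle and a rigid structure that can be guessed appears, for one criterion, in [12]. We also use representative families [17], sampling of convex combinations [2], and the small sides of separations, as in a tangle [21]. The main new steps are Lemma 3, which finds the obstructions to short steps by linear programming, and the two-level descent of Lemmas 6 and 7, which avoids them.

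## 2 The problem statement

Put $N_q=\{1,\dots,q\}$. Consider the problem

$$Cx\to\max_{x\in X},\tag{1}$$

where $X\subseteq\{0,1\}^n$, $|X|>1$, $C\in\mathbf Q^{k\times n}$ and $k\ge2$. Let $\alpha_{ij}$ be the upper bound on the trade-off of criterion $i$ with respect to criterion $j$. As in [20], the matrix $\mathrm B=[\beta_{ij}]$ has $\beta_{ii}=1$ and $\beta_{ij}=1/\alpha_{ij}$, with $\beta_{ij}=0$ when there is no bound. The efficient solutions of

$$\mathrm BCx\to\max_{x\in X}\tag{2}$$

are called B-efficient and form the set $P_{\mathrm B}(C)$. A subscript on a matrix denotes a row.

**Definition 1** *The set $X$ is called matroidal if it is given as the set of incidence vectors of the common column bases of two rational matrices, or as a projection of such a set onto some coordinates.*

Perfect matchings of a bipartite graph, spanning trees and arborescences form matroidal sets. So do 0-1 flows with prescribed balances. Indeed, let each arc choose its head if it is used and its tail otherwise. Then each vertex must be chosen a prescribed number of times, which gives two partition matroids.

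Let $L$ be the length of the input. For $0<\varepsilon\le1/2$ we write

$$\mathcal T(\varepsilon)=\exp\big((\varepsilon^{-1}\log L)^{O(1)}\big),$$

with an absolute constant in the exponent. Our algorithms are randomized and succeed with probability at least $2/3$. Repetition increases this probability in the usual way.

## 3 The structure of common bases

In this section $X$ is a set of common bases. Fix weights $w\in\mathbf Q^n$, $w\ge0$, and a point $x^0\in\{0,1\}^n$. For $T\subseteq N_n$ put

$$v(T)=\sum_{j\in T}v_j,\qquad \|v\|_T=\sum_{j\in T}w_j|v_j|,\qquad s_T(x)=\|x-x^0\|_T.$$

The subscript is omitted when $T=N_n$, and $s(x)$ is called the *size* of $x$. The vector $v_T$ equals $v$ on $T$ and zero elsewhere. The set of coordinates in which $x$ and $y$ differ is $x\triangle y$. For a 0-1 vector $y$, the function $\|x-y\|_T$ is affine in $x$ on the unit cube. A linear form $g$ is *bounded by* $\lambda w$ if $|g_j|\le\lambda w_j$ for all $j$.

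A *face* is a nonempty set $F\subseteq X$ obtained by fixing some coordinates. The other elements are *free*. A *pair* of $F$ consists of a base $u$ of the first matroid and a base $v$ of the second, both having the fixed coordinates. By Edmonds' theorem, $\operatorname{conv}F$ is the intersection of the two corresponding base polytopes (see [23] for the standard facts on matroids). Define the *order* of $T$ by

$$\kappa_F(T)=\max_{(u,v)}\,(u-v)(T).$$

This function is nonnegative and submodular, and it does not increase when more coordinates are fixed.

The following description of edges is known [14].

**Lemma 1** *Let $y^-,y^+$ be adjacent vertices of $\operatorname{conv}F$. The elements of $y^-\triangle y^+$ can be arranged as the vertices of a directed cycle, with arcs alternately of two types, so that the following holds for every set $H$ of arcs. Obtain $u$ from $y^-$ by flipping the ends of the arcs of $H$ of the first type, and obtain $v$ likewise from the second type. Then $(u,v)$ is a pair, and for every $p\in\mathbf R^n$*

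$$p(u-v)=\sum_{(j,j')\in H}(p_{j'}-p_j).$$

**Proof.** In each of the two base polytopes take the smallest polyhedral face containing $(y^-+y^+)/2$. It is the base polytope of a matroid, and its directions are the vectors with zero sum on every connected component of that matroid. The components with at least two elements partition $y^-\triangle y^+$.

Form the bipartite multigraph whose vertices are these components, for both matroids, and whose edges are the elements of $y^-\triangle y^+$. Its cycle space is the intersection of the two direction spaces, so it has dimension one. All degrees are at least two, so the multigraph is a single cycle. Thus every component consists of one element of $y^-$ and one of $y^+$, and the components of one matroid can be flipped independently. Direct the components of the first matroid from $y^-$ to $y^+$, and those of the second from $y^+$ to $y^-$. □

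Let $R\ge512$ be an integer. For $p\in\mathbf R^n$ put

$$e(p)=\max_{(u,v)}\big\{p(u-v)-R^8\big(s(u)+s(v)\big)\big\}.$$

For every two sequences $I_0,I_1$ of $28R^9$ elements, consider the system

$$e(p)\le4R^9,\qquad p_j\le0\ \ (j\in I_0),\qquad p_j\ge1\ \ (j\in I_1).\tag{3}$$

This is a system of linear inequalities, separated by the greedy algorithm, so it is solvable in polynomial time [15]. Compute one solution of each consistent system. These *potentials* form a list $\mathcal P_R(F)$ of length at most $n^{56R^9}$.

The *sides* of $p$ are the sets $\{j:p_j<1/3\}$ and $\{j:p_j>2/3\}$. We say that $p$ *$\eta$-splits* a set if each side contains a subset of it of weight at least $\eta$.

**Lemma 2** *Let $p\in\mathcal P_R(F)$, $h\in F$ and $s(h)\le R$. Put*

$$T_t=\{j:p_j>t\},\qquad Z_t=\{j:|p_j-t|\le R^8w_j\}.$$

*There is $t\in[1/3,2/3]$ such that $|Z_t\cap(h\triangle x^0)|\le24R^9$, and $T_t$ has order at most $24R^9$ once the coordinates in $Z_t$ are fixed as in $h$.*

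**Proof.** Write $R^8s(u)=\sigma(u-x^0)$, where $\sigma_j=\pm R^8w_j$. Let $T_t^\pm=\{j:p_j\pm\sigma_j>t\}$ and

$$a(t)=\max_u\,(u-h)(T_t^-)+\max_v\,(h-v)(T_t^+)\ \ge\ 0.$$

The greedy bases attain these maxima for all $t$ at once. All bases have the same cardinality, so

$$\int_{\mathbf R}a(t)\,dt=\max_{(u,v)}\{(p-\sigma)(u-h)+(p+\sigma)(h-v)\}=e(p)+2R^8s(h)\le6R^9.$$

Also $\int|Z_t\cap(h\triangle x^0)|\,dt=2R^8s(h)\le2R^9$. Hence the sum of the two integrands is at most $24R^9$ at some $t\in[1/3,2/3]$. The sets $T_t,T_t^-,T_t^+$ agree outside $Z_t$. Therefore the order of $T_t$ after the fixing is at most $a(t)$. □

The next lemma says that a long improving move can be replaced by a short one, unless a listed potential splits it.

**Lemma 3** *Put $\eta=R^{-24}$, and let the free elements of $F$ have weights at most $\eta$. Let $y,z\in F$ have sizes at most $R$, and let $g$ be bounded by $Rw$, with $g(z-y)\le-1/R$. Let $U\subseteq N_n$, and suppose that no potential of $\mathcal P_R(F)$ $\eta$-splits $U\cap(y\triangle z)$. Then some $y'\in F$ satisfies*

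$$s(y')\le3R,\qquad\|y'-y\|_U\le R^{-4},\qquad g(y'-y)\le-R^{-6}/32.$$

**Proof.** Put $b=R^{-4}/8$, $G=R^{-6}/16$ and $\theta=R^{-8}$. Obtain $F_0$ from $F$ by fixing the coordinates in which $y$ and $z$ agree. Every 0-1 vector with these coordinates has size at most $2R$, and $\|z-y\|\le2R$.

Minimize $g(x-y)$ over $x\in\operatorname{conv}F_0$ subject to $\|x-y\|_U\le b$. The point $y+\frac b{2R}(z-y)$ shows that the minimum is at most $-G$. It is attained at a point $(1-\lambda)y^-+\lambda y^+$, where $y^-,y^+$ are equal or adjacent vertices and $\|y^--y\|_U\le b$.

If $g(y^--y)\le-G$, take $y'=y^-$. Otherwise $g(y^+-y)\le-G$ and $g(y^+-y^-)<0$. Put $\ell=\|y^+-y^-\|_U$. If $\ell\le7b$, take $y'=y^+$. So let $\ell>7b$ and $m=\lfloor\ell/(2b)\rfloor\ge3$. From $\lambda(\ell-b)\le\lambda\|y^+-y\|_U\le b$ we get $\lambda\le1/m$.

*Choice of a piece.* By the $U$-weight of a set we mean the weight of its intersection with $U$. Divide the cycle of Lemma 1 into $m$ intervals, called blocks, with $U$-weights within $\eta$ of $\ell/m$. These weights lie in $[b,3b]$.

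Call an interval of $U$-weight between $\eta$ and $2\eta$ a *link*, and a run of $28R^9$ consecutive links a *joint*. Each block contains at least $\lfloor b/(56R^9\eta)\rfloor\ge2R^9$ disjoint joints. Choose in each block a joint of total weight at most $2R/(2R^9)=\theta$.

Cutting just before the chosen joints divides the cycle into $m$ intervals, each of $U$-weight at most $6b$. Flipping one of them, say $Q$, in $y^-$ changes $g$ by at most $g(y^+-y^-)/m\le\lambda g(y^+-y^-)$. The resulting vector $\hat y$, which need not be feasible, satisfies

$$g(\hat y-y)\le-G,\qquad\|\hat y-y\|_U\le7b.$$

Let $J$ be the joint that begins $Q$, and $J'$ the joint that follows $Q$. Put

$$d(x)=\|x-\hat y\|_{N_n\setminus(J\cup J')},$$

and let $y'$ minimize $d$ over $F$. If $d(y')\le\theta$, then $\|y'-\hat y\|\le3\theta$. Since $3\theta\le b$ and $3R\theta\le G/2$, this $y'$ has the required properties.

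*The obstruction.* Suppose that $d(y')>\theta$. By Edmonds' theorem and linear programming duality, there is $q\in\mathbf R^n$ such that every pair of $F$ satisfies

$$q(u-v)\le d(u)+d(v)-2\theta.\tag{4}$$

For $j\in J$ and $j'\in J'$, apply Lemma 1 to the arcs of the path from $j$ to $j'$. The resulting pair has $d(u)=d(v)=0$, so $q_{j'}-q_j\le-2\theta$. Thus, after a constant is added to all coordinates, $q/\theta$ is at least 1 on $J$ and at most 0 on $J'$. Since $d(u)\le s(u)+2R$, inequality (4) also gives $e(q/\theta)\le4R^9$.

Consequently (3) is consistent when $I_1$ and $I_0$ consist of the first elements of the links of $J$ and $J'$, respectively. Let $p$ be its listed solution. Apply Lemma 1 to all arcs along which $p$ increases. The total increase of $p$ around the cycle is then at most $e(p)+4R^9\le8R^9$, and the total decrease is the same.

Hence at most $24R^9$ links of $J$ contain an element with $p_j\le2/3$, and at most $24R^9$ links of $J'$ contain an element with $p_j\ge1/3$. Each side of $p$ therefore contains a whole link. So $p$ $\eta$-splits $U\cap(y\triangle z)$, a contradiction. □

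## 4 The approximation theorem

**Theorem 1** *Let $X$ be matroidal, $x^0\in\{0,1\}^n$, $A\in\mathbf Q^{k\times n}$ and $w\in\mathbf Q^n$, with $|a_{ij}|\le w_j$ for all $i,j$. In randomized time $\mathcal T(\varepsilon)$ one can compute $Y\subseteq X$ such that for every $x^*\in X$ some $x\in Y$ satisfies*

$$\|Ax-Ax^*\|_\infty\le\varepsilon\sum_{j\in N_n}w_j|x_j^*-x_j^0|.$$

The proof occupies this section. We cut the ground set along potentials until no cell can be split further. Then we replace the unknown solution $x^*$ by known vectors, one cell at a time. A light cell needs a single replacement. In a heavy cell we move by short steps, taking care that the moving solution does not itself become splittable.

**Conventions.** Coordinates removed by a projection receive zero columns and zero weights, so we may assume that $X$ is a set of common bases. Take $1/\varepsilon$ to be an integer, at least 100. A quantity is *moderate* if it is at most $(\varepsilon^{-1}\log L)^{O(1)}$.

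We describe a procedure that guesses a moderate number of bits and, for suitable guesses, returns a solution close to $x^*$. The set $Y$ collects the outputs for all guesses. A branch that exceeds the bounds stated below is abandoned. An object is *known* if the procedure has computed it on the correct branch. Other objects occur only in the analysis.

A *cell* of $F$ is an intersection of moderately many sets, each of which has moderate order or is the complement of such a set. A form is *admissible* if it is a convex combination of members of a known list, where the list has length at most $\mathcal T(\varepsilon)$ and its members are bounded by a moderate multiple of $w$. The coefficients of the combination need not be known. The sum of two admissible forms is admissible, and so is the restriction of one to a known set.

**Lemma 4** *Let $F$ be a known face with free weights at most 1, and let $S$ be a known cell. Let $x\in F$ have moderate size, let $g^1,g^2$ be admissible forms supported on $S$, and let $1/\zeta$ be moderate. With a moderate guess the procedure can learn $x'_S$ for some $x'\in F$ such that $x'=x$ outside $S$, and the values of $g^1$, $g^2$ and $s$ at $x'$ are within $\zeta$ of their values at $x$.*

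**Proof.** By Hoeffding's inequality, each $g^l$ is coordinatewise within $\zeta'w$ of an average of moderately many members of its list, for any moderate $1/\zeta'$. Guess these averages. Round their free coefficients, and those of $s$, to multiples of $\zeta'/n$. For sufficiently small $\zeta'$ it is enough to preserve the three rounded values exactly. After scaling, they form an integer vector $a(x_S)$ whose entries are at most $n^2$ times a moderate number.

*A rank bound.* Discard the fixed elements. Represent the two minors defining $F$ by matrices $M^1,M^2$ of full row rank $r$, with rank functions $r_1,r_2$. By the Cauchy–Binet formula, the monomials of

$$\Gamma(t)=\det\big(M^1\operatorname{diag}(t)(M^2)^{\mathsf T}\big)$$

correspond exactly to the solutions in $F$. For a set $T$, arrange the coefficients of $\Gamma$ in a matrix whose rows are indexed by the parts of the monomials inside $T$ and whose columns are indexed by the parts outside $T$. Let $\operatorname{rk}T$ be its rank.

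The order of $T$ is $\kappa=r_1(T)+r_2(\bar T)-r$, where $\bar T$ is the complement. A common base has $i$ elements in $T$, with $r_1(T)-\kappa\le i\le r_1(T)$. Each value of $i$ gives one block of the coefficient matrix. This block is the entrywise product of two matrices of determinants, one for each matroid. A determinant is bilinear in the exterior product of its columns from $T$ and the exterior product of its other columns. So the two matrices have ranks at most $\binom{r_1(T)}{i}\le n^\kappa$ and $\binom{r_2(\bar T)}{r-i}\le n^\kappa$. Hence

$$\operatorname{rk}T\le(\kappa+1)n^{2\kappa}.$$

By submodularity, $S=T'\setminus T''$ for sets $T''\subseteq T'$ of moderate order. The coefficient of any monomial in the variables of $S$ is a polynomial in the variables of $T''$ and $\bar T'$. All these polynomials lie in the tensor product of two spaces of dimensions $\operatorname{rk}T''$ and $\operatorname{rk}T'$. Thus $\operatorname{rk}S\le D$ for a known $D$ with moderate logarithm.

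*A representative family.* For $v\in\{0,1\}^S$, let $\Gamma_v$ be the coefficient of $t^v$, a polynomial in the variables outside $S$. Choose $D$ random integer points from a large range. By the Schwartz–Zippel lemma, evaluation at these points is, with high probability, injective on the span of the $\Gamma_v$. Let $\gamma(v)\in\mathbf Q^D$ be the vector of values of $\Gamma_v$.

For each possible value $a_0$ we find a basis among the vectors $\gamma(v)$ with $a(v)=a_0$. Let $\phi$ run over a basis of the functionals that vanish on the vectors found so far. The polynomial

$$\sum_{a(v)=a_0}\phi(\gamma(v))\,t^v$$

can be evaluated from $\Gamma$ by interpolation in three auxiliary variables, and hence tested for being zero. If it is nonzero, set its variables to zero one by one whenever this leaves it nonzero. The surviving variables form a monomial $t^v$ with $\phi(\gamma(v))\ne0$. Compute $\gamma(v)$ by interpolation and add it to the basis. When all these polynomials vanish, the basis is complete.

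Now $\Gamma_{x_S}$ is a linear combination of the $\Gamma_v$ found for $a_0=a(x_S)$. It contains the monomial given by $x$ outside $S$, so one of these $\Gamma_v$ contains it too. Guess this $v$.

The computation takes time $\mathcal T(\varepsilon)$. Within the same bound, its failure probability can be made small enough for a union bound over all calls on all branches. □

**Lemma 5** *Under the hypotheses of Lemma 3, let $R$ be moderate and let $U\subseteq S$ for a cell $S$. Suppose that $F,S,U,y_S$ are known and $g_S$ is admissible. With a moderate guess the procedure can learn $y'_S$ for some $y'\in F$ with*

$$\|y'-y\|_U\le1,\qquad g(y'-y)+R\|y'-y\|_U^2\le-R^{-7}.$$

**Proof.** Apply Lemma 4 to the solution given by Lemma 3. Use the form $g_S$, the linear part of $\|\cdot-y\|_U$, and $\zeta=R^{-7}$. Then $\|y'-y\|_U\le2R^{-4}$, and the second expression is at most $-R^{-6}/32+5R^{-7}\le-R^{-7}$. □

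Let $a_1,\dots,a_M$ be affine functions with linear parts bounded by $w$. Their *smooth maximum* with parameter $\tau$ is $\psi=\tau^{-1}\ln\sum_le^{\tau a_l}$. It is convex, its gradient is a convex combination of their linear parts, and

$$\max_la_l\le\psi\le\max_la_l+\tau^{-1}\ln M,$$

$$\psi(y+d)\le\psi(y)+\|d\|,\qquad\psi(y+d)\le\psi(y)+\nabla\psi(y)d+\tau\|d\|^2.\tag{5}$$

Append the linear part of $s$ to $A$ as a row, and count it in $k$. Fix the parameters

$$\omega=\frac{\varepsilon^2}{\lceil\log_22k\rceil},\qquad\xi=\varepsilon\omega,\qquad R_1=\frac{512\lceil\log_22k\rceil}{\xi},\qquad\Lambda=R_1^{33},$$

$$R_2=\Lambda^2\big\lceil\log_2\big(3n^{56R_1^9}\big)\big\rceil,\qquad\eta=R_2^{-24}.$$

They and their reciprocals are moderate, and $12\Lambda\eta\le\xi$.

The next two lemmas share the following setting. The face $F$ is known and has free weights at most $\eta$. The solution $h\in F$ has $s(h)\le2$. The cell $S$ is known, and

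$$\text{no potential of }\mathcal P_{R_1}(F)\cup\mathcal P_{R_2}(F)\ \ \eta\text{-splits }S\cap(h\triangle x^0).\tag{6}$$

A *pocket* is a set $P$ with $s_P(h)<\eta$ that is the intersection of $S$ with a side of a potential from $\mathcal P_{R_1}(F)$. By (6), every such potential has a side that gives a pocket. Put $o(y)=\|y-h\|_{N_n\setminus S}$. Lemma 4 provides a starting point $\tilde y\in F$ with $\tilde y_S$ known, $o(\tilde y)=0$ and $s(\tilde y)\le3$.

We first match $h$ in one linear form while keeping all pockets light.

**Lemma 6** *Let $c$ be an admissible form supported on $S$ and bounded by $w$. With a moderate guess the procedure can learn a set $K\subseteq S$ and the restriction $z_S$ of some $z\in F$ such that $s(z)\le R_1$,*

$$c(z-h)+4s_K(z)+o(z)\le5\xi,$$

*and $s_{P\setminus K}(z)\le R_1^{-32}$ for every pocket $P$.*

**Proof.** Start with $K=\emptyset$. While some pocket has $s_{P\setminus K}(\tilde y)>1/\Lambda$, guess it and add it to $K$. At most $3\Lambda$ pockets are added, so $4s_K(h)\le\xi$.

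Let $\chi$ be the smooth maximum, with parameter $R_2/\Lambda$, of the zero function and the functions $s_{P\setminus K}$ over all pockets. Then $\chi\ge0$ and $\Lambda\chi(\tilde y)\le2$. Put

$$f(y)=c(y-h)+4s_K(y)+o(y),\qquad\Phi(y)=f(y)+\xi s_S(y)+\Lambda\chi(y).$$

We have $\Phi(\tilde y)\le20$. Starting from $\tilde y$, we make steps as long as $f(y)>5\xi$. Each step will decrease $\Phi$ by at least $R_2^{-7}$ and increase $s_S$ by at most 1.

Before a step, all three terms of $\Phi$ are nonnegative, so $s_S(y)\le20/\xi$. Hence every iterate, including the last, has $s_S(y)\le21/\xi$. Since $c(y-h)\ge-s_S(y)-2$, every iterate also satisfies

$$o(y)+\Lambda\chi(y)\le43/\xi,\qquad s(y)\le s_S(y)+o(y)+2\le R_1.\tag{7}$$

To make a step, put $U=S\setminus(y\triangle x^0)$. Let $g$ be the linear part of $f+\xi s_S$ plus $\Lambda(\nabla\chi(y))_U$. This form is bounded by $R_2w$, and $g_S$ is admissible. Since $s_P(h)<\eta$ for all pockets,

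$$g(h-y)\le f(h)+2\xi-f(y)+\Lambda\eta\le-\xi.$$

Moreover, $U\cap(y\triangle h)\subseteq S\cap(h\triangle x^0)$. By (6), Lemma 5 applies with $R=R_2$ and with $h$ in the role of $z$. Let $y'$ be the resulting solution.

Changes in $S\setminus U$ can only decrease the functions $s_{P\setminus K}$ and $s_S$. Therefore $s_S(y')\le s_S(y)+1$, and (5) gives

$$\Phi(y')\le\Phi(y)+g(y'-y)+R_2\|y'-y\|_U^2\le\Phi(y)-R_2^{-7}.$$

The process stops after at most $20R_2^7+1$ steps. Let $z$ be its last iterate. By (7), $\chi(z)\le R_1/\Lambda=R_1^{-32}$. □

These solutions now serve as directions for a second descent, which treats all criteria at once.

**Lemma 7** *With a moderate guess the procedure can learn $h'_S$ for some $h'\in F$ with $\|A(h'-h)\|_\infty\le7\xi$ and $o(h')\le7\xi$.*

**Proof.** Let $\psi$ be the smooth maximum, with parameter $R_1$, of the $2k$ functions $\pm A_i(y-h)_S$. Then $\psi\ge0$ and $\psi(h)\le\xi$. It suffices to reach $\psi(y)+o(y)\le7\xi$.

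We maintain $y\in F$, with $y_S$ known, and a known set $U\subseteq S$. Write $V=S\setminus U$ and

$$\Psi=\psi(y)+2s_V(y)+o(y).$$

Initially $y=\tilde y$ and $U=\emptyset$, so $\Psi\le12$. Each iteration will decrease the nonnegative quantity $\Psi$ by at least $R_1^{-7}$. Thus at most $13R_1^7$ iterations are begun. Because $s$ is represented by a row of $A$, we always have $s(y)\le2+\Psi\le14$.

Suppose that $\psi(y)+o(y)>7\xi$. Apply Lemma 6 to $c=\nabla\psi(y)$, and add $(S\setminus K)\cap(z\triangle x^0)$ to $U$. This does not increase $\Psi$, and now $s_V(z)\le s_K(z)$. The weight of $U$ in any pocket is at most $13R_1^7\cdot R_1^{-32}<R_1^{-24}$. Hence no potential of $\mathcal P_{R_1}(F)$ $R_1^{-24}$-splits $U$.

Define $g$ by the following identity for 0-1 vectors $x$:

$$g(x-y)=c(x-y)_U+\|x-y\|_V+2s_V(x)-2s_V(y)+o(x)-o(y).$$

This form is bounded by $3w$, and $g_S$ is admissible. We have

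$$c(z-y)_U\le c(z-y)+\|z-y\|_V,\qquad\|z-y\|_V\le s_V(z)+s_V(y).$$

Convexity gives $c(h-y)\le\xi-\psi(y)$. Therefore

$$g(z-y)\le c(z-y)+4s_K(z)+o(z)-o(y)\le6\xi-\psi(y)-o(y)\le-\xi.$$

Apply Lemma 5 with $R=R_1$. By (5), replacing $y$ with $y'$ changes $\Psi$ by at most

$$g(y'-y)+R_1\|y'-y\|_U^2\le-R_1^{-7}.\qquad□$$

**Proof of Theorem 1.** If $s(x^*)=0$, any solution of minimum size has the same image under $A$. Otherwise guess the heaviest element of $x^*\triangle x^0$ and a power of two not exceeding $2n$. Use them to scale $A$ and $w$ so that $1/2\le s(x^*)\le1$.

Fix all coordinates of weight greater than $\eta$ as in $x^*$. At most $1/\eta$ of them differ from $x^0$, so this takes a moderate guess. Put $h=x^*$, and begin with the single unfinished cell $N_n$.

*Heavy cells.* Repeat the following round.

1. While an unfinished cell $S$ violates (6), guess a splitting potential and apply Lemma 2. Guess $(T_t,Z_t)$, which takes only $O(n)$ values, and guess $h$ on $Z_t$. Fix these coordinates, and replace $S$ by $S\cap T_t$ and $S\setminus T_t$.
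2. If all unfinished cells have $s_S(h)\le\omega$, stop. Otherwise guess one with $s_S(h)>\omega$ and apply Lemma 7. Replace $h$ by $h'$, record $h'_S$, and declare $S$ finished.

Each split increases the number of cells with $s_S(h)\ge\eta$, so a round contains at most $2/\eta$ splits. A completed round decreases the size of $h$ on the unfinished cells by at least $\omega-7\xi\ge\omega/2$. So at most $2/\omega$ rounds are completed. In particular, all the sets produced are cells, and the total guess is moderate.

During these rounds $Ah$ moves by at most $14\varepsilon$ in the maximum norm. This also maintains $s(h)\le2$. The recorded restrictions differ from the current $h$ by total weight at most $14\varepsilon$.

*Light cells.* Let $\bar h$ be the current solution, and let $\nu$ be the number of unfinished cells. Let $\psi$ be the smooth maximum of the functions $\pm A_i(h-\bar h)$, with parameter $\tau=\varepsilon/\omega$. Initially $\psi\le\varepsilon$.

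For each unfinished cell $S$ in turn, apply Lemma 4 to $h$, with the form $(\nabla\psi(h))_S$ and $\zeta=\omega/(3\nu)$. Replace $h$ by the result and record its restriction to $S$. The other cells are unchanged. By (5), $\psi$ increases by at most

$$\zeta+\tau\big(2s_S(\bar h)+\zeta\big)^2\le3\zeta+8\varepsilon s_S(\bar h).$$

At the end $\psi\le18\varepsilon$, and hence $\|A(h-x^*)\|_\infty\le32\varepsilon$.

*Output.* The recorded restrictions form a known 0-1 vector $\hat x$ with $\|\hat x-h\|\le14\varepsilon$. Compute $x\in X$ minimizing $\|x-\hat x\|$ by weighted matroid intersection. Then $\|x-h\|\le28\varepsilon$, so

$$\|A(x-x^*)\|_\infty\le60\varepsilon\le120\varepsilon\,s(x^*).$$

It remains to replace $\varepsilon$ by $\varepsilon/120$. □

## 5 The bounds on trade-offs

**Definition 2** *A set $Y\subseteq X$ is called an $\varepsilon$-approximation of problem (2) if for every $x^*\in X$ some $x\in Y$ satisfies*

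$$\mathrm B_iCx\ge\mathrm B_iCx^*-\varepsilon|\mathrm B_iCx^*|,\qquad i\in N_k.$$

Without bounds on trade-offs, such a set may be exponentially large. For example, let $X$ choose one element from each of $k/2$ disjoint pairs, and let B and $C$ be identity matrices. Then all $2^{k/2}$ solutions are needed.

For a positive matrix B put $\alpha=\max_{i,l,j}\beta_{ij}/\beta_{lj}$. If all the bounds $\alpha_{ij}$ are at least 1, then $\alpha$ is the largest of them.

**Theorem 2** *Let $X$ be matroidal, let* B *be positive, and let $C\ge0$ or $C\le0$. An $\varepsilon$-approximation of problem (2) with $k^{O(\alpha^4\varepsilon^{-2}\log k)}$ elements can be computed in randomized time $\mathcal T(\varepsilon/\alpha)$.*

**Proof.** Put $m_l=\max_i\beta_{il}$ and $w_j=\sum_lm_l|c_{lj}|$. The rows of $A=\mathrm BC$ are bounded by $w$, and

$$wx/\alpha\le|A_ix|\le wx,\qquad x\in X.\tag{8}$$

Apply Theorem 1 with $x^0=0$ and accuracy $\varepsilon/(3\alpha)$. The resulting list reproduces every vector $Ax^*$ with relative error at most $\varepsilon/3$ in each coordinate.

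It remains to shorten the list. Let $\bar x$ maximize $wx$ if $C\ge0$, and minimize it otherwise. If $w\bar x=0$, then $\bar x$ alone suffices. Otherwise, by (8), $\bar x$ weakly dominates every solution with $wx$ outside an interval $[\sigma,\alpha\sigma]$, where $\sigma>0$. Among the listed solutions with $wx$ in this interval, keep a maximal subset whose images under $A$ are more than $\varepsilon\sigma/(3\alpha)$ apart in the maximum norm. Add $\bar x$. By (8), the additional relative error is at most $\varepsilon/3$, so we have an $\varepsilon$-approximation.

For a kept solution, $\pm Ax/(\alpha\sigma)$ is a convex combination of zero and the $k$ vectors $(\beta_{il}/m_l)_{i\in N_k}$, which lie in $[0,1]^k$. By Hoeffding's inequality, it is within $\varepsilon/(6\alpha^2)$ of an average of $q=O(\alpha^4\varepsilon^{-2}\log k)$ of these $k+1$ vectors. Different kept solutions have different averages. Hence there are at most $(k+1)^q$ of them. □

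**Proposition 1** *For infinitely many $k$ there is a problem with matroidal $X$, $n\le k$, $C\ge0$ and all $\alpha_{ij}\in\{2,4\}$, for which every $0.1$-approximation of (2) has at least $k^{(\log_2k)/8-1/2}$ elements.*

**Proof.** Let $m>60$ and $k=4^m$. The elements are the pairs $(j,a)\in N_m\times\mathbf F_2^m$, and a solution chooses one vector $a_j$ for each $j$. Let $C$ be the identity matrix padded with zero rows. Label the rows of B by the pairs $(r,t)\in\mathbf F_2^m\times\mathbf F_2^m$. An off-diagonal entry in row $(r,t)$ and column $(j,a)$ equals $1/2$ if $\langle r,a\rangle=t_j$. All other off-diagonal entries equal $1/4$.

Suppose that $x^*=(a_j^*)$ and $x=(a_j)$ differ for at least $m/2$ indices. By averaging, some $r$ has $\langle r,a_j\rangle\ne\langle r,a_j^*\rangle$ for at least $m/4$ indices. In the row $i=(r,t)$ with $t_j=\langle r,a_j^*\rangle$ we have

$$\mathrm B_iCx^*\ge m/2,\qquad\mathrm B_iCx\le7m/16+3/4<0.9\,(m/2),$$

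where $3/4$ accounts for the diagonal entry. So $x$ does not approximate $x^*$. One solution therefore approximates at most $2^{m+m^2/2}$ of the $2^{m^2}$ solutions, and at least $2^{m^2/2-m}$ solutions are needed. □

## 6 The stability radius

In this section B may contain zeros, $C$ may have entries of both signs, and $\|C\|_\infty=\max|c_{ij}|\le1$. The stability radius $\rho_{\mathrm B}(C)$ is the supremum of the levels $\delta\ge0$ such that $P_{\mathrm B}(C+D)\subseteq P_{\mathrm B}(C)$ whenever $\|D\|_\infty<\delta$. For $x'\ne x$ put

$$\mu(x,x')=\min_{i\in N_k}\frac{\mathrm B_iC(x'-x)}{\|\mathrm B_i\|_1\|x'-x\|_1},\qquad\mu(x)=\max_{x'\in X\setminus\{x\}}\mu(x,x').$$

Theorem 1 of [20] states that, when $P_{\mathrm B}(C)\ne X$,

$$\rho_{\mathrm B}(C)=\min_{x\in X\setminus P_{\mathrm B}(C)}\mu(x).\tag{9}$$

A solution is inefficient if $\mu(x)>0$ and efficient if $\mu(x)<0$. A perturbation $D$ changes $\mu(x)$ by at most $\|D\|_\infty$. The perturbations $d_{ij}=\pm\delta(1-2x_j)$ change it by exactly $\pm\delta$. Thus $|\mu(x)|$ is the stability radius of the solution $x$, that is, the infimum of the norms of the perturbations that change its status.

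**Theorem 3** *Let $X$ be matroidal, $\|C\|_\infty\le1$ and $x\in X$. Each of the following can be done in randomized time $\mathcal T(\varepsilon)$.*

*(a) Find $x'\in X\setminus\{x\}$ with $\mu(x,x')\ge\mu(x)-\varepsilon$, and thus compute $\mu(x)$ to within $\varepsilon$.*

*(b) Provided that $\rho_{\mathrm B}(C)>\varepsilon$, decide whether $x\in P_{\mathrm B}(C)$, and find $\bar x\in P_{\mathrm B}(C)$ with $\mathrm BC\bar x\ge\mathrm BCx$.*

**Proof.** (a) Apply Theorem 1 with $x^0=x$, unit weights and accuracy $\varepsilon/4$. As rows of $A$ take the forms $\mathrm B_iC/\|\mathrm B_i\|_1$ and the linear part of $\|\cdot-x\|_1$. Let $x^*$ attain $\mu(x)$, and put $d=\|x^*-x\|_1$. The listed solution $x'$ corresponding to $x^*$ lies at a distance $d'$ from $x$ with $|d'-d|\le\varepsilon d/4$. In particular, $d'\ge d/2>0$. Since $|\mu(x)|\le1$, for every $i$ we have

$$\frac{\mathrm B_iC(x'-x)}{\|\mathrm B_i\|_1}\ge\mu(x)d-\frac{\varepsilon d}4\ge\mu(x)d'-\frac{\varepsilon d}2\ge(\mu(x)-\varepsilon)d'.$$

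Return the listed solution other than $x$ with the largest $\mu(x,x')$.

(b) Run (a) with accuracy $\varepsilon/2$, and replace $x$ by $x'$ as long as $\mu(x,x')>\varepsilon/2$. Each move increases every normalized criterion by more than $\varepsilon/2$, so there are at most $2n/\varepsilon$ moves. The last solution $\bar x$ has $\mu(\bar x)\le\varepsilon$ and is B-efficient by (9). The initial solution is B-efficient exactly when no move is made. □

Deciding efficiency without a stability assumption is coNP-hard already for two criteria, by reduction from the knapsack problem. The next statement shows that stability is unlikely to give polynomial time. We use the randomized Exponential Time Hypothesis (ETH): 3-SAT with $N$ clauses has no bounded-error algorithm running in time $2^{o(N)}$ [16]. The grouping of clauses in the proof is modelled on [1].

**Proposition 2** *Assume randomized ETH. There is a constant $\rho_0>0$ such that, for every $\delta\in(0,1)$, B-efficiency cannot be decided in randomized time $\exp(O(\log^{2-\delta}L))$. This holds even for paths in acyclic digraphs, with* B *the identity matrix, $\|C\|_\infty\le1$ and $\rho_{\mathrm B}(C)\ge\rho_0$. The same lower bound holds for computing $\mu(x)$ to within $\rho_0/2$.*

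**Proof.** By Dinur's theorem [11], a 3-CNF formula with $N$ clauses can be transformed in polynomial time into one with $M=N(\log N)^{O(1)}$ clauses. The new formula is satisfiable if the original is. Otherwise every assignment violates at least $\gamma M$ of its clauses, for an absolute constant $\gamma>0$.

Divide the clauses into $m=\lceil\sqrt M\rceil$ groups of at most $m$ clauses. We may assume that each group is satisfiable. Build a chain of $m$ layers, with one parallel arc in layer $j$ for each satisfying assignment to the variables of group $j$. Join the ends of the chain by a separate path $x$ of $m$ arcs. Let $X$ consist of all paths between these ends.

Put $q=\lfloor\gamma M/(2m)\rfloor=\Theta(m)$. A *test* specifies $q$ disjoint ordered pairs of layers and one variable for each pair. An arc in the first layer of a pair scores if it assigns 0 to this variable, and an arc in the second layer scores if it assigns 1. There are two kinds of criteria.

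- Each test gives a criterion with coefficient $-1$ on scoring arcs, $-3q/(2m)$ on the arcs of $x$, and 0 elsewhere.
- Each arc of the chain gives a criterion with coefficient 1 on that arc, $1/2$ on the other arcs of the chain, and 0 on $x$.

The second kind makes every path in the chain efficient.

If the formula is satisfiable, some path in the chain scores at most $q$ in every test. It exceeds $x$ by at least $q/2$ in all criteria, so $\rho_{\mathrm B}(C)=\mu(x)\ge q/(4m)$.

If the formula is unsatisfiable, every path in the chain has $q$ disjoint inconsistent pairs of layers. Otherwise, deleting a maximal family of such pairs would leave a consistent assignment violating fewer than $2qm\le\gamma M$ clauses. So every such path scores $2q$ in some test. Hence $\mu(x)\le-q/(4m)$, all solutions are efficient, and $\rho_{\mathrm B}(C)=\infty$.

For large $N$ the ratio $q/(4m)$ is at least a constant $\rho_0>0$, and $\log L=O(m\log m)$. An algorithm for either task within the stated time would therefore solve 3-SAT in time $2^{o(N)}$. □

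## 7 Conclusion

For linear matroid intersection, bounded trade-offs and stability both lead to algorithms that are quasi-polynomial for any number of criteria. The two can be combined. Suppose that the hypotheses of Theorem 2 hold, $\|C\|_\infty\le1$ and $\rho_{\mathrm B}(C)>\varepsilon$. Applying Theorem 3(b) to each returned solution gives, in randomized time $\mathcal T(\varepsilon/\alpha)$, an $\varepsilon$-approximation consisting only of B-efficient solutions.

The exponents in our bounds are large, so the results concern complexity and not practical computation. Theorem 3 estimates each term of (9), but does not compute their minimum. Representability is used only in Lemma 4. We leave open whether Theorem 1 holds for matroids given by oracles, or for perfect matchings in nonbipartite graphs.
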